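# Phase Retrieval Using Cyclic Projections: Dynamics for All Time in the Large Systems Limit

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the iterative projection (Kaczmarz) algorithm for phase retrieval when it cycles through $M$ Gaussian measurements of an $N$-dimensional signal. Li, Gu, and Lu described its dynamics by two ordinary differential equations (ODEs), assuming real data, fresh measurements, bounded rescaled time, and an informative start. We remove all four restrictions. If $K_0N\log\log N\le M\le N^2$, the ODE limit holds uniformly over the whole time axis, for real and complex signals. From an uninformative start, the algorithm follows a deterministic curve after a random delay, whose law we identify. This gives exact recovery and the limiting distribution of the running time. We also show that the ODE limit fails for every fixed ratio $M/N$, so our sample size is optimal up to the factor $\log\log N$.**

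## I. Introduction

*Phase retrieval* asks for an unknown signal $x^*\in\mathbb F^N$, where $\mathbb F=\mathbb R$ or $\mathbb C$, given the magnitudes
$$y_m=|\langle a_m,x^*\rangle|,\qquad m=1,\dots,M. \tag{1}$$
The vectors $a_m$ are known, and $x^*$ is sought up to a global phase. Such data occur in optics and crystallography, where detectors record only intensities.

Established approaches include error reduction [2], convex lifting [3], and gradient descent after a spectral initialization [4]. Convergence from a random start is known for full gradient descent [5] and for approximate message passing [6].

The projection algorithm of [1], [7] uses one measurement per step. Its local convergence is studied in [8]–[10] for real data and in [11], [12] for complex data. Tan and Vershynin [13] proved global convergence in the real case, with probability $0.8-o(1)$, from $O(N\log N)$ fresh measurements. They also gave a diffusion heuristic for the escape from an uninformative start.

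Exact descriptions of the dynamics are more restricted. Following Kurtz [14], Li, Gu, and Lu [1, Proposition 2] stated an ODE limit for a single pass, at fixed rescaled times. Related ODE and diffusion limits for online algorithms appear in [15]. With data reuse, dynamical mean-field theory describes stochastic gradient methods with regular updates over a bounded number of passes [16], [17].

Our main contribution, Proposition 1, is an ODE limit for the entire run of the cyclic algorithm. The update is discontinuous, the initial overlap may be zero, and the escape may take of order $\log N/\log\log N$ passes. Compared with [13], we lower the sample size from $N\log N$ to $N\log\log N$, raise the success probability to $1-o(1)$, cover complex signals, and determine the law of the running time to precision $o(N)$.

We use several existing ideas. Delays given by the logarithm of a Gaussian are classical for Markov processes near an unstable point (see [18]), although our order parameters are not Markov. The conditioning method comes from message passing [19], [20]. Lemma 3 is in the spirit of the query lower bounds of [21], and its proof uses a decomposition from [22].

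Section II describes the algorithm. Section III states and proves the results. We treat only noiseless measurements taken in cyclic order.

## II. Phase Retrieval by Cyclic Projections

Let $\langle p,q\rangle=p^Hq$, $\operatorname{sgn}v=v/|v|$, $\operatorname{sgn}0=1$, and $\varphi(y,v)=y\operatorname{sgn}v-v$. Scalar functions act on vectors entrywise. At step $k$ the algorithm takes $m\equiv k\pmod M$ and projects onto the solutions of the $m$th equation:
$$x_k=x_{k-1}+\frac{\varphi(y_m,\langle a_m,x_{k-1}\rangle)}{\|a_m\|^2}\,a_m. \tag{2}$$
The $a_m$ are independent standard Gaussian vectors, with $\mathbb E\,a_ma_m^H=\mathrm{Id}$. We assume $\|x^*\|=1$ and $M\le N^2$. Put $u_m=\langle a_m,x^*\rangle$, $\ell=\log N$, and $\beta=\dim_{\mathbb R}\mathbb F$.

For a set $I$ of cyclically consecutive indices, let $A_I$ have rows $a_m^H$, $m\in I$. Let $\mathsf L_I$ be the strictly lower triangular part of $A_IA_I^H$. With probability $1-O(1/N)$, we have $\max_m y_m<\ell$ and, for all such $I$,
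$$\Big\|\frac{A_IA_I^H}{N}-\mathrm{Id}\Big\|+\frac{\|\mathsf L_I\|}{N}\le C\Big(\sqrt{\frac{|I|}{N}}+\frac{|I|}{N}+N^{-1/5}\Big). \tag{3}$$
For the first term, with $N^{-1/4}$ in place of $N^{-1/5}$, this is the standard bound on Gaussian singular values [23]. For the second, halve $I$ repeatedly and sum the first bound over the levels.

Suppose the algorithm sweeps through $I$, moving from $x$ to $x'$. Let $v$ collect the inner products in (2), and let $r$ collect the coefficients of the $a_m$. Then
$$v=A_Ix+\mathsf L_Ir,\qquad x'=x+A_I^Hr. \tag{4}$$
Thus $r$ depends only on $y$, $A_IA_I^H$, and $A_Ix$. If $h=|I|/N\ge N^{-2/5}$ is small and $\|A_Ix\|+\|y_I\|=O(\sqrt{|I|})$, then (3) and (4) give
$$v\approx A_Ix,\qquad Nr\approx\varphi(y,v),\qquad A_Ix'\approx y\operatorname{sgn}v, \tag{5}$$
with errors of norm $O(\sqrt{h|I|})$.

## III. Performance Analysis and Dynamics for All Time

### A. Order Parameters and the Global ODE Limit

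As in [1], the order parameters are $b_k=\|x_k\|^2$ and $c_k=\langle x^*,x_k\rangle$. The squared distance to the solution set is $d_k=1+b_k-2|c_k|$. Write $b^N(t)=b_{\lfloor tN\rfloor}$, and likewise $c^N(t)$ and $d^N(t)$.

Let $u,g$ be independent standard Gaussians in $\mathbb F$, and let $\mu_p=\mathbb E|g|^p$. Define
$$\lambda=\mu_1\mu_3-1=\begin{cases}4/\pi-1,&\mathbb F=\mathbb R,\\ 3\pi/8-1,&\mathbb F=\mathbb C.\end{cases}$$
The ODEs are
$$b'=1-b,\qquad c'=F(b,c):=\mathbb E\big[\bar u\,\varphi\big(|u|,\,cu+\sqrt{b-|c|^2}\,g\big)\big]. \tag{6}$$
For real data these are the equations of [1]. In both fields $F(b,c)=H(c/\sqrt b)-c$, where
$$H(z)=(1+\lambda)\,z\sum_{n\ge0}\frac{(-1/2)_n(1/2)_n}{n!\,(1+\beta/2)_n}|z|^{2n}$$
and $(\cdot)_n$ is the rising factorial. To see this, expand $u|u|$ and $\operatorname{sgn}u$ in the orthogonal Laguerre functions $uL_n^{(\beta/2)}(\beta|u|^2/2)$. These have squared norms $(1+\beta/2)_n/n!$, Mehler eigenvalues $z|z|^{2n}$, and inner products $\mu_{2+2p}(-p)_n/n!$ with $u|u|^{2p}$.

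The coefficients with $n\ge1$ are negative and $O(n^{-5/2})$, and $H(1)=1$. Hence $H$ is Lipschitz on the unit disc, and
$$1+\lambda(1-|z|^2)\le H(z)/z\le1+\lambda. \tag{7}$$
If $c(0)\ne0$, then $(\log|c|)'\ge\lambda(1-|c|^2/b)-O(e^{-t})$. Since $|c|$ is bounded, $c(t)\to\operatorname{sgn}c(0)$. By (7), the equation $q'=H(q)-q$ also has a unique solution on $\mathbb R$ that increases from $0$ to $1$ and satisfies $q(t)=e^{\lambda t}(1+O(e^{2\lambda t}))$.

Finally, set
$$\mathcal I(t)=\int_0^t\Big(\frac{1+\lambda}{\sqrt{b(s)}}-1\Big)ds=\lambda t+\mathcal I_0+O(e^{-t}),\qquad \mathcal I_0=2(1+\lambda)\log\frac2{1+\sqrt{b(0)}},$$
$$\varsigma^2=\int_0^\infty e^{-2\mathcal I(t)}\big(\mu_4-2(1+\lambda)\sqrt{b(t)}+b(t)\big)\,dt.$$

**Proposition 1:** There are absolute constants $K_0,\kappa_0>0$ with the following property. Let $K_0N\log\log N\le M\le N^2$. Let $x_0$ be deterministic, with $b_0\to b(0)\in(0,\infty)$ and $c_0\to c(0)$. Then $\sup_{t\ge0}|b^N(t)-b(t)|\to0$ in probability, and the following hold.

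1. If $c(0)\ne0$, then $\sup_{t\ge0}|c^N(t)-c(t)|\to0$ in probability. In this case set $\tau_N=0$.
2. If $c(0)=0$, there are random variables $Z_N$, converging in law to a standard Gaussian in $\mathbb F$, such that
$$\sup_{t\ge0}\big|c^N(t)-\operatorname{sgn}(\Theta_N)\,q(t-\tau_N)\big|\to0\quad\text{in probability},$$
where
$$\Theta_N=e^{\mathcal I_0}\Big(c_0+\frac{\varsigma Z_N}{\sqrt N}\Big),\qquad\tau_N=\frac1\lambda\log\frac1{|\Theta_N|}.$$
3. In both cases, $\sup_{t\ge0}e^{\kappa_0(t-\tau_N)}d^N(t)$ is bounded in probability.

*Example 1:* Let $x_0$ be uniform on the unit sphere and independent of the data. Then $\mathcal I_0=0$ and $1+\varsigma^2=1/(\beta\lambda)$. For $d\in(0,1)$, let $k_d$ be the first step with $d_k\le d$, and define $t_d$ by $2-2q(t_d)=d$. Conditioning on $x_0$, we obtain the convergence in law
$$\frac{k_d}N-\frac{\log(\beta\lambda N)}{2\lambda}\ \Longrightarrow\ t_d-\frac1\lambda\log|g|.$$
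For complex signals the limit is a Gumbel law.

*Conventions for the proof.* Set
$$\varepsilon=\ell^{-K},\quad L=\Big\lceil\frac{M}{\varepsilon^{12}N}\Big\rceil,\quad h=\frac M{LN}\sim\varepsilon^{12},\quad B=hN,\quad\nu=\frac1{h\sqrt N}.$$
Here $K$ is a large absolute constant, and $K_0$ is large in terms of $K$. We write $P\prec Q$, or $P=O_\prec(Q)$, if $|P|\le\ell^CQ$ for large $N$, with $C$ absolute and independent of $K$. The symbols $O,\lesssim,\asymp$ hide constants independent of $N$.

Cut the measurements into $L$ consecutive blocks, with boundaries $\lfloor jB\rfloor$. *Round* $n\ge0$ is a sweep through block $n\bmod L$, starting from $X_n=x_{\lfloor nB\rfloor}$. Let $\hat b_n,\hat c_n$ be the order parameters of $X_n$, and put
$$W_n=X_n-\hat c_nx^*,\qquad\Delta_n=X_{n+1}-X_n,\qquad\Gamma_n=\max_{s\le n}|\hat c_s|.$$

### B. The First Pass

The randomness of the delay is generated before any measurement is reused.

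**Lemma 1:** On bounded time intervals within the first pass, $(b^N,c^N)$ converges uniformly in probability to the solution of (6). If $c(0)=0$, there are a deterministic $n_1$ and variables $Z_N\Rightarrow g$ such that $Y:=e^{-\mathcal I(n_1h)}\hat c_{n_1}$ satisfies $e^{\mathcal I_0}Y/\Theta_N\to1$ in probability. Moreover, with probability tending to one,
$$\Gamma_{n_1}+\nu\lesssim\sqrt\ell\,|\hat c_{n_1}|,\qquad\hat c_{n_1}=o(1),\qquad\max_{s<n_1}|\hat c_s|\le N^{-1/5}.$$

*Proof:* With $v=\langle a_k,x_{k-1}\rangle$, the increments of $b_k$ and $c_k$ are $(y_k^2-|v|^2)/\|a_k\|^2$ and $\bar u_k\varphi(y_k,v)/\|a_k\|^2$. They depend on $a_k$ only through its direction, which is independent of $\|a_k\|$. Their conditional means are therefore $(1-b_{k-1})/N$ and $F(b_{k-1},c_{k-1})/N$. Their fourth moments are $O(N^{-4})$ while $b_{k-1}$ is bounded. The inequalities of Doob and Gronwall give the first claim.

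If $|c_0|>N^{-1/4}$, take $n_1=0$ and $Z_N=u_1$. Otherwise let $n_1$ be the least integer with $e^{\lambda n_1h}\ge\ell/h$. The time $n_1h=O(\log\ell)$ lies in the first pass. Up to this time the same argument gives $|b_k-b(k/N)|\le N^{-1/3}$ with probability tending to one.

Stop the process if $|c_k|>N^{-1/5}$. By (7),
$$e^{-\mathcal I(k/N)}c_k=c_0+\mathcal M_k+O(\ell N^{-8/15}),$$
where $\mathcal M_k$ is a martingale with supremum $O_P(N^{-1/2})$. So the stop occurs with probability $o(1)$.

At $c=0$ we have $\mathbb E|\bar u\varphi|^2=\mu_4-2(1+\lambda)\sqrt b+b$, and in the complex case $\mathbb E(\bar u\varphi)^2=0$. The martingale central limit theorem gives $Z_N:=\sqrt N(Y-c_0)/\varsigma\Rightarrow g$. Since $g$ has a bounded density, $|Y|\ge\ell^{-1/4}N^{-1/2}$ with probability tending to one. The remaining bounds follow. ■

### C. Dimensionality Reduction under Data Reuse

In this subsection and the next, $c(0)=0$. We show that a reused block acts almost like a fresh one. Each concentration estimate fails with probability $O(1/N)$, and we use polylogarithmically many.

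Write the matrix of block $j$ as $A_j=S_j\Pi Q_j$. Here $S_j=(A_jA_j^H)^{1/2}$, the matrix $Q_j$ is an independent Haar orthogonal or unitary matrix, and $\Pi$ keeps the leading coordinates. Put $\Omega_j=\sqrt N\,\Pi Q_j$ and $\tilde u_j=\Omega_jx^*$. We omit $j$ when it is clear.

On a block we use $\langle\cdot,\cdot\rangle_B=B^{-1}\langle\cdot,\cdot\rangle$, and errors in block vectors are measured in $\|\cdot\|_B$. By (3), $\tilde u=u+O(\sqrt h)$. With $\rho_n=\Omega\Delta_n$, we have
$$\Delta_n=\Omega^H\rho_n/N,\qquad\langle z,\Delta_n\rangle=h\langle\Omega z,\rho_n\rangle_B. \tag{8}$$
By (4), round $n$ consists of two *queries*. It asks for $QX_n$, computes $\rho_n$ using $S$ and $y$, and then asks for $Q^H\Pi^H\rho_n$.

Write $i\lhd n$ if $i<n$ and $i\equiv n\pmod L$. Let $\mathcal F_n$ contain $x^*$, all $S_j$ and $Q_jx^*$, and the answers before round $n$. Given $\mathcal F_n$, the matrix $Q$ is Haar subject to its known action on $x^*$ and on
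$$V_n=\operatorname{span}\{W_i,W_{i+1}:i\lhd n\}.$$
Put $m_n=\Omega P_{V_n}W_n$ and $\sigma_n=\|P_{V_n}^\perp W_n\|$. The direction of $QP_{V_n}^\perp W_n$ is uniform in a subspace of codimension $O(\ell^2)$. Representing it as the normalized projection of a Gaussian vector gives
$$\Omega P_{V_n}^\perp W_n=\sigma_n\xi_n+O_\prec(B^{-1/2}), \tag{9}$$
where $\xi_n$ is standard Gaussian and independent of $\mathcal F_n$. We include $\xi_n$ in $\mathcal F_{n+1}$.

Let $v_n=\hat c_nu+m_n+\sigma_n\xi_n$, and suppose $\sigma_n\asymp1$ and $|\hat c_n|+\|m_n\|_B\lesssim1$. For $h\le\vartheta\le1$, a fraction $O(\vartheta^{2/3})$ of the entries of $v_n$ have modulus below $\vartheta^{2/3}$. Since $|\operatorname{sgn}(v+z)-\operatorname{sgn}v|\le2|z|/|v|$,
$$\|\operatorname{sgn}(v_n+z)-\operatorname{sgn}v_n\|_B\lesssim\vartheta^{1/3}\quad\text{for all }\|z\|_B\le\vartheta. \tag{10}$$
Together with (5), this gives
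$$\Omega X_n=v_n+O_\prec(\varepsilon^2),\qquad\rho_n=\varphi(y,v_n)+O_\prec(\varepsilon^2). \tag{11}$$
For $i\equiv s$, both $\Delta_i$ and $\Delta_s$ lie in the row space of $\Omega$. Hence
$$\frac{\langle X_{i+1},X_{s+1}\rangle-\langle X_i,X_s\rangle}h=\langle y\operatorname{sgn}v_i,y\operatorname{sgn}v_s\rangle_B-\langle v_i,v_s\rangle_B+O_\prec(\varepsilon^2). \tag{12}$$

We often *average out* $\xi_n$ from a block average, replacing it by its conditional mean given $\mathcal F_n$. By the inequalities of Hoeffding and Bernstein this costs $O_\prec(B^{-1/2})$. The same holds for functions of the independent entries of $u,\xi_0,\xi_1,\dots$. Where a summand involves scalars $\hat c_s,\sigma_s$ that are not yet measurable, it is Lipschitz in them, and we take a union bound over a net.

Averaging turns $\varphi$ into $\Psi(u;c,\sigma,m)=\mathbb E_g\varphi(|u|,cu+m+\sigma g)$. This function vanishes at $c=m=0$, and its derivatives in $(c,\sigma,m)$ are $O_\prec(1)$.

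Fix a small $\delta>0$. Let $n_*$ be the first $n$ at which one of the following fails:
$$nh\le\ell^2,\quad\|W_n\|^2\ge\delta,\quad|\hat b_n-b(nh)|\le\ell^{-3},\quad h\sum_{s\le n}|\hat c_s|\le\frac1\delta,\quad\max_{s\le n-L}|\hat c_s|\le\varepsilon^4. \tag{13}$$
Define the real numbers $\gamma_n=-\mathbb E[\bar g\,\varphi(|u|,\hat c_nu+\sigma_ng)]/\sigma_n$ and the innovations
$$D_n=W_{n+1}-(1-h\gamma_n)W_n.$$

**Lemma 2:** Consider $O(\ell^2)$ vectors $p_i,p_i'$ with $\|p_i\|\asymp1$ and $\|p'_i\|^2\asymp h$. Suppose $\langle p_i,p_k\rangle\prec\varepsilon$ and $\langle p'_i,p'_k\rangle\prec h\varepsilon$ for $i\ne k$, and $\langle p_i,p'_k\rangle\prec h\vartheta$ for all $i,k$, where $\vartheta\le1$. Let $\langle p_i,z\rangle\prec A$ and $\langle p_i',z\rangle\prec hA'$ for all $i$. Then the projection of $z$ on their span is
$$\sum_i\Big(\frac{\langle p_i,z\rangle}{\|p_i\|^2}+O_\prec(\varepsilon A+hA')\Big)p_i+\sum_iO_\prec(\vartheta A+A')\,p_i'.$$

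*Proof:* By the normal equations, the largest coefficients $P,P'$ of the two kinds satisfy $P\prec A+\varepsilon P+hP'$ and $P'\prec A'+\vartheta P+\varepsilon P'$. Solve these and substitute back. ■

**Proposition 2:** With probability tending to one, for all $n<n_*$,
$$\max_{i\lhd n}|\langle W_i,W_n\rangle|\le\varepsilon,\qquad\Big\|m_n-\sum_{i\lhd n}\frac{\langle W_i,W_n\rangle}{\|W_i\|}\xi_i\Big\|_B+\|W_n\|-\sigma_n\le\varepsilon^{4/3}, \tag{14}$$
$$|\langle W_0,D_n\rangle|\le h\sqrt\varepsilon,\qquad|\langle D_s,D_n\rangle|\le h^2\sqrt\varepsilon\quad(s<n,\ s\not\equiv n), \tag{15}$$
$$\hat b_{n+1}-\hat b_n=h(1-\hat b_n)+O_\prec(h\varepsilon),\qquad\hat c_{n+1}-\hat c_n=hF(\hat b_n,\hat c_n)+O_\prec(h\varepsilon). \tag{16}$$

*Proof:* We prove (14) and (15) by induction.

*Step 1: consequences of (14).* Suppose (14) holds up to and including round $s$. Then $\|m_s\|_B\prec\varepsilon$. Averaging in (8), (11), and (12) gives (16) at $s$, as well as $\|\rho_s\|_B\asymp1$. Since $\|D_s-\Delta_s\|=O(h)$, we get $\|D_s\|^2\asymp\|\Delta_s\|^2\asymp h$. We also have
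$$\langle W_i,D_s\rangle\prec h\varepsilon\quad(i\lhd s\text{ or }i=s),\qquad\langle D_i,D_s\rangle\prec h\varepsilon\quad(i\lhd s). \tag{17}$$
Indeed, the first inner product equals $h\sigma_i\langle\xi_i,\rho_s\rangle_B+h\gamma_s\langle W_i,W_s\rangle+O_\prec(h\varepsilon)$. For $i\lhd s$ both terms are $O_\prec(h\varepsilon)$. For $i=s$ they cancel to that order, by the definition of $\gamma_s$.

The second inner product is $h\langle\rho_i,\rho_s\rangle_B+O(h^{3/2})$. Average out $\xi_s$, drop $m_s$, and then average out $\xi_i$. What remains contains the factor $\Psi(u;\hat c_i,\sigma_i,m_i)=O_\prec(\varepsilon)$.

Finally, $\gamma_s=\gamma+O(|\hat c_s|+e^{-sh}+\ell^{-3})$, where $\gamma=1-\mu_1^2>0$. So (13) gives
$$W_i=\Phi_{i,k}W_k+\sum_{k\le s<i}\Phi_{i,s+1}D_s,\qquad\Phi_{i,k}:=\prod_{k\le s<i}(1-h\gamma_s)\lesssim e^{-\gamma h(i-k)}. \tag{18}$$

*Step 2: projections of the innovations.* Now assume (14) and (15) before round $n$. Let $z=D_s$ with $s<n$, or let $z=hW_0$ and $s=0$. By (15), (17), and (18),
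$$\langle z,W_i\rangle\prec h\,e^{-\gamma h(i-s)}\mathbf 1_{i\ge s}+h\sqrt\varepsilon\qquad(i\le n). \tag{19}$$
For $i<n$, Lemma 2 with $\vartheta=1$, $A=h\varepsilon$, and $A'=\varepsilon$ gives
$$D_i=\sum_{k\lhd i}O_\prec(\varepsilon)D_k+\sum_{k\le i,\ k\equiv i}O_\prec(h\varepsilon)W_k+D_i^\perp. \tag{20}$$
Given the past and the first answer of round $i$, the direction of $D_i^\perp$ is uniform in the orthogonal complement of $x^*,V_i,W_i$. Thus $\langle z,D_i^\perp\rangle\prec N^{-1/2}$ for each earlier $z$. For $z=hW_0$, and for $z=D_s$ with $s<i$ and $s\not\equiv i$, we conclude that
$$\langle z,D_i\rangle\prec h^2\varepsilon^{3/2}+h\varepsilon\max_{k\le i,\ k\equiv i}|\langle z,W_k\rangle|. \tag{21}$$

*Step 3: earlier visits are forgotten.* Suppose $s\lhd n$, and put $n'=n-\lfloor L/2\rfloor$. If $n'\le i<n$, $k\equiv i$, and $k\ge s$, then $k-s\ge L/2$. For $K_0$ large, $e^{-\gamma hL/3}\le\varepsilon^2$. So (19) and (21) give $\langle z,D_i\rangle\prec h^2\varepsilon^{3/2}$ for these $i$. Applying (18) from $n'$ to $n$ yields
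$$\langle D_s,W_n\rangle\prec h\varepsilon^{3/2}\quad(s\lhd n),\qquad\langle W_0,W_n\rangle\prec\varepsilon^{3/2}\quad(0\lhd n). \tag{22}$$

*Step 4: different passes do not synchronize.* Fix a lag $kL$ with $0<kL\le n$. For $kL\le s\le n$, put $i=s-kL$ and
$$\omega_s=\langle X_i,X_s\rangle=\langle W_i,W_s\rangle+O(\varepsilon^4).$$
By (22), $\omega_{kL}\prec\varepsilon^{3/2}$. We evaluate (12) for $s<n$. First, (14) gives $\langle v_i,v_s\rangle_B=\omega_s+O_\prec(\varepsilon^{4/3})$.

In the other term, averaging out $\xi_s$ replaces $\operatorname{sgn}v_s$ by
$$\chi_0(u)+\chi_1(u)m_s+\chi_2(u)\bar m_s+O(|m_s|^2).$$
The Taylor coefficients are bounded, $\chi_2=0$ for real data, and $\chi_1(u)=\mu_1/\sigma_s+O(|\hat c_su|)$.

In the $\chi_0$ term, average out $\xi_i$. This leaves $(\mu_1/\sigma_i)\langle m_i,y^2\chi_0\rangle_B+O_\prec(\varepsilon^2)$, which is $O_\prec(\varepsilon^{4/3})$ by (14). In the linear terms, replace $\operatorname{sgn}v_i$ by $\operatorname{sgn}\xi_i$ using (10), and replace $m_s$ by the sum in (14). This costs $O_\prec(\varepsilon^{4/3})$. Only the term $\chi_1\xi_i$ contributes a nonzero mean. Therefore
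$$\omega_{s+1}=(1+h\kappa_s)\omega_s+O_\prec(h\varepsilon^{4/3}),$$
$$\kappa_s=\frac{\mu_1\mathbb E[|u|^2\chi_1(u)]}{\|W_i\|}-1=-\gamma+O(|\hat c_s|+e^{-ih}+\ell^{-3}).$$
By (13), the products of consecutive factors $1+h\kappa_s$ are bounded. Hence $\omega_n\prec\varepsilon^{4/3}$, which proves the first part of (14).

*Step 5: closing the induction.* By (17) and (22), Lemma 2 applies to $W_n$ with $\vartheta=A=\varepsilon$ and $A'=\varepsilon^{3/2}$. It gives
$$P_{V_n}W_n=\sum_{i\lhd n}\Big(\frac{\langle W_i,W_n\rangle}{\|W_i\|^2}+O_\prec(\varepsilon^2)\Big)W_i+\sum_{i\lhd n}O_\prec(\varepsilon^{3/2})D_i. \tag{23}$$
We have $\Omega W_i=\|W_i\|\xi_i+O_\prec(\varepsilon)$ and $\|\Omega D_i\|_B\le\|D_i\|/\sqrt h\lesssim1$. So the second expression in (14) is $O_\prec(\varepsilon^{3/2})$.

Now (20) and (21) also hold for $i=n$, and they give $\langle z,D_n\rangle\prec h^2\varepsilon$. Each bound improves on the induction hypothesis by a positive power of $\varepsilon$. The induction therefore closes for $K$ large. ■

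### D. Relative Accuracy at Small Overlap

The error in (16) is far too large when $\hat c_n$ is near $N^{-1/2}$. To improve it, we show that an algorithm with small overlap knows little about the missing phases.

The law of the order parameters depends on $(x_0,x^*)$ only through $(b_0,c_0)$. We may therefore draw $x^*$ uniformly from the unit vectors with $\langle x^*,x_0\rangle=c_0$.

Fix $1\le n\le\ell^2/h+1$. The *transcript* consists of $y$, the $S_j$, and the answers in the first $n$ rounds. It does not contain $x^*$. For each visited block $j$, define
$$\mathcal D_j=\operatorname{span}\{\Delta_s\},\qquad\mathcal V_j=\operatorname{span}\{X_s,\Delta_s\}\qquad(s<n,\ s\equiv j),$$
$$t_j=\|P_{\mathcal V_j}x^*\|^2,\qquad w_j=\Omega_jP_{\mathcal V_j}x^*,\qquad R=\sum_j\big(Bt_j+|\langle\tilde u_j,w_j\rangle|\big).$$
Call the run *regular* if, for all $s<n$ and all visited $j$,
$$\operatorname{dist}(\Delta_s,\operatorname{span}\{X_0,\dots,X_s\})>\frac{\|\Delta_s\|}\ell,\qquad\big\|\Omega_j|_{\mathcal V_j\cap\mathcal D_j^\perp}\big\|<\frac{\sqrt N}2,\qquad t_j<\frac12.$$

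**Lemma 3:** Let $f_0,\dots,f_{n-1}$ be block vectors of Euclidean norm at most one that are Borel functions of the transcript. Outside an event of probability $O(1/N)$, a regular run satisfies
$$\sum_{s<n}|\langle f_s,\tilde u_{s\bmod L}\rangle|^2\le\ell^6(R+n). \tag{24}$$

*Proof:* Condition on matrices $S_j$ satisfying (3). We allow each $\rho_s$ to be any Borel function of $y$ and the preceding answers. We use the following consequence of Stirling's formula (see [24]). The projection of a uniform unit vector on at most a quarter of the coordinates has density at most $C$ times that of the Gaussian with the same covariance. Let $\mathfrak g$ denote the standard Gaussian density.

*Step 1: a density bound.* First feed the procedure a fixed vector in place of $y$. The transcript is then independent of $x^*$, and we condition on it.

Put $\mathcal R_j=\Omega_j\mathcal D_j$. Since $\mathcal D_j$ lies in the row space of $\Omega_j$, the component of $\tilde u_j$ in $\mathcal R_j$ is $\Omega_jP_{\mathcal D_j}x^*$. Apply Gram–Schmidt in time order, once within each $\mathcal D_j$ and once to $X_0,\Delta_0,\dots,\Delta_{n-1}$. The $n$ coordinates of these components are then a triangular affine function of $n$ coordinates of $\sqrt Nx^*$ orthogonal to $x_0$. By regularity the diagonal entries exceed $1/\ell$. So these components have joint density at most $(C\ell)^{2n}$, and they determine all $w_j$ and $t_j$.

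Given $x^*$ as well, the vectors $\tilde u_j-w_j$ are independent. Each is the image under $\sqrt{N(1-t_j)}\,\Pi$ of a uniform unit vector in $(Q_j\mathcal V_j)^\perp$. The map $\Pi$ sends this space onto $\mathcal R_j^\perp$. By regularity its nonzero singular values lie in $[1/2,1]$, and at most $\dim\mathcal V_j$ of them differ from one. So the density on $\mathcal R_j^\perp$, which is supported on $\|z\|^2\le N$, is at most $C^{\dim\mathcal V_j}(1-t_j)^{-B-1}\mathfrak g(z)$.

Also $\mathfrak g(\tilde u_j-w_j)\le e^{2|\langle\tilde u_j,w_j\rangle|}\mathfrak g(\tilde u_j)$. Hence, on the regular set, the conditional density of $\tilde u=(\tilde u_j)$ is at most
$$e^{C(n\ell+R)}\mathfrak g(\tilde u). \tag{25}$$

Next feed the procedure $y=(|S_j\tilde u_j|/\sqrt N)_j$ rounded to a grid, and sum (25) over the countably many grid values. On the regular set, the joint law of the transcript and $\tilde u$ is at most $e^{C(n\ell+R)}$ times a *reference law*. Under that law, $\tilde u$ is standard Gaussian and independent of the $Q_j$, and the procedure runs on the rounded $y$.

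*Step 2: concentration under the reference law.* Given $y$, the phases $\psi=(\operatorname{sgn}S_j\tilde u_j)_j$ are independent of the $f_s$. In real coordinates, their density relative to uniform phases is proportional to $\exp(\psi^T\mathsf J\psi/2)$. When $\max y_m<\ell$, (3) gives $\|\mathsf J\|\lesssim\ell^2\sqrt h$. Since $\|\psi\|$ is constant, we may assume $0\preceq\mathsf J\preceq\mathrm{Id}/2$.

As in [22], write this weight as $\mathbb E_z\exp(z^T\mathsf J^{1/2}\psi)$ with $z$ standard Gaussian. Tilt the joint law of $(z,\psi)$ exponentially by any linear function of $\psi$. Given $z$, the phases are independent, with covariance at most $\mathrm{Id}$ and a mean that is $2^{-1/2}$-Lipschitz in $z$. The negative log-density of $z$ has Hessian at least $\mathrm{Id}/2$, so its Poincaré constant is at most $2$ [25].

Thus $\operatorname{Cov}\psi\preceq2\,\mathrm{Id}$ under every tilt. Since $\mathbb E\psi=0$ without a tilt, $\mathbb Ee^{f^T\psi}\le e^{\|f\|^2}$ for all $f$.

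The $n$ inner products in (24) form a linear image of $\psi$ with operator norm at most $2\ell^2$. By a net argument, their squared sum exceeds $C\ell^4(n+t)$ with reference probability at most $e^{-t}$. On $\{R\le2^k\}$ take $t=C'(n\ell+2^k)$ with $C'$ large, and sum over $k\ge0$. This proves (24) for rounded $y$, uniformly in the grid.

*Step 3: removing the rounding.* By Lusin's theorem, the finitely many maps defining the $\rho_s$ and $f_s$ can be replaced by continuous ones, changing the unrounded run with arbitrarily small probability. For continuous maps, the rounded runs converge pointwise as the grid is refined. The event that the run is regular, $\max y_m<\ell$, and (24) fails is open. Fatou's lemma completes the proof. ■

Define the drift error $E_s=(\hat c_{s+1}-\hat c_s)/h-F(\hat b_s,\hat c_s)$.

**Proposition 3:** With probability tending to one, for all $n\le n_*$,
$$h\sum_{s<n}|E_s|\le\ell^{-3}(\Gamma_n+\nu).$$

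*Proof:* If $\Gamma_n\ge1/\ell$, this follows from (16). Otherwise put
$$\mathcal E=h\sum_{s<n}|E_s|^2,\qquad G_j=\Gamma_n+\max_{s<n,\ s\equiv j}|E_s|+B^{-1/2}.$$
Then $G_j\lesssim1$ and $h\sum_jG_j^2\prec\Gamma_n^2+\mathcal E+1/B$. For $s\equiv j$, both $\hat c_s$ and $\langle\tilde u,\rho_s\rangle_B=(\hat c_{s+1}-\hat c_s)/h$ are $O(G_j)$.

*The run is regular.* The first condition holds because $D_s^\perp$ in (20) has a uniform direction and norm $\asymp\sqrt h$. By (8), (13), (14), and (17), the vectors $(X_s,\Delta_s)_{s\equiv j}$ satisfy Lemma 2 with $\vartheta=1$. After normalization their Gram matrix is $\mathrm{Id}+o(1)$.

For a unit vector $z\in\mathcal V_j\cap\mathcal D_j^\perp$, the vector $\Omega z$ is therefore the projection of some $\sum_sO(1)\Omega X_s$ on $\mathcal R_j^\perp$. So $\|\Omega z\|\prec\sqrt B$, which gives the second condition. The last condition of (13) gives $t_j\lesssim\Gamma_n^2+\ell^2(\varepsilon^8+h)=o(1)$.

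*A bound on $R$.* Let $U_j=\max_{s<n,\,s\equiv j}|\langle\tilde u,\Omega W_s\rangle_B|$. Use (9), (23), and the identity $D_i=\Delta_i-(\hat c_{i+1}-\hat c_i)x^*+h\gamma_iW_i$. They give $U_j\prec\varepsilon(U_j+G_j)+B^{-1/2}$. Hence $\langle\tilde u,\Omega X_s\rangle_B\prec G_j$. By Lemma 2, all coefficients of $P_{\mathcal V_j}x^*$ in the basis $(X_s,\Delta_s)$ are $O_\prec(G_j)$. Therefore
$$R+n\prec B\sum_jG_j^2\prec N(\Gamma_n^2+\mathcal E+1/B). \tag{26}$$

*Splitting the update.* Let $P$ project on $\operatorname{span}\{X_i,\Delta_i:i\lhd s\}$, and put $z_s=\Omega P^\perp X_s$. This is a function of the transcript. We have
$$P^\perp X_s=P_{V_s}^\perp W_s+\frac{\hat c_s-\langle Px^*,X_s\rangle}{1-\|Px^*\|^2}\,P^\perp x^*.$$
By (13), (16), and Lemma 2, the coefficients of $Px^*$ are $O_\prec(\min\{\varepsilon,G_j\})$. Thus $\langle Px^*,X_s\rangle\prec\varepsilon G_j$ and $\|Px^*\|+\|\Omega Px^*\|_B\prec\varepsilon$. With (9), this gives
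$$z_s=\hat c_su+\sigma_s\xi_s+O_\prec(\varepsilon G_j+B^{-1/2}). \tag{27}$$

Let $\eta=\varepsilon^{3/4}$ and $\varphi_\eta(y,z)=\mathbb E_g\varphi(y,z+\eta g)$. Its Lipschitz constant in $z$ is $O_\prec(1/\eta)$. The remainder $f_s=\rho_s-\varphi_\eta(y,z_s)$ is a function of the transcript. By (11), (27), and the argument for (10),
$$\|f_s\|_B\prec\eta^{1/3}+\varepsilon/\eta\prec\varepsilon^{1/4}.$$

Insert (27) in $\langle\tilde u,\varphi_\eta(y,z_s)\rangle_B$ and average out $\xi_s$. The second factor becomes $O_\prec(|\hat c_s|)$, so replacing $\tilde u$ by $u$ costs $O_\prec(\sqrt hG_j)$. Averaging over $u$ gives $F(|\hat c_s|^2+\sigma_s^2+\eta^2,\hat c_s)$, which is $F(\hat b_s,\hat c_s)+O(\varepsilon|\hat c_s|)$. Hence
$$E_s=\langle\tilde u,f_s\rangle_B+O_\prec\big(\varepsilon^{1/4}G_j+B^{-1/2}/\eta\big).$$
Apply Lemma 3 to the normalized $f_s$ and use (26). We get
$$\mathcal E\prec\sqrt\varepsilon\,(\Gamma_n^2+\mathcal E)+\frac1{\eta^2B}.$$
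So $\mathcal E\prec\sqrt\varepsilon(\Gamma_n+\nu)^2$. The Cauchy–Schwarz inequality completes the proof for $K$ large. ■

### E. Linear Convergence near the Solution

The local results in [8], [9], [12] select rows at random. We need a version for the cyclic order that is uniform in the starting point.

**Proposition 4:** There are absolute constants $C,r_0,\kappa_0>0$ such that the following holds with probability tending to one when $CN\le M\le N^2$. For every $k$ with $d_k\le r_0$ and every $i\ge0$,
$$d_{k+i}\le Ce^{-\kappa_0i/N}d_k,\qquad\|x_{k+i}-x_k\|^2\le Cd_k.$$

*Proof:* Consider a window of $2TN$ consecutive rows, numbered from one, where $T$ is a large constant. Constants $C,c$ below do not depend on $T$. Apart from (3), the events we use fail with exponentially small probability, so they hold for all windows.

Rotate the phase of the iterates so that $e_k=x_k-x^*$ satisfies $\|e_0\|^2=d_0$. Then $e_0$ lies in the real subspace $\mathcal H=\{e:\operatorname{Im}\langle x^*,e\rangle=0\}$. Put $\hat a_k=a_k/\|a_k\|$, $\hat u_k=u_k/\|a_k\|$, and $s_k=\operatorname{sgn}u_k$. Expanding (2) gives
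$$e_k=e_{k-1}+(\zeta_k-p_k)\hat a_k,\qquad z_k=\langle\hat a_k,e_{k-1}\rangle,\qquad p_k=s_k\operatorname{Re}(\bar s_kz_k), \tag{28}$$
where $|\zeta_k|\le C\min\{|z_k|,|z_k|^2/|\hat u_k|\}$ for any unit value of $\operatorname{sgn}0$. We first treat (28) as a real-linear system with arbitrary input $(e_0,\zeta)$.

*Boundedness.* We have $\|e_k\|^2-\|e_{k-1}\|^2\le-|p_k|^2+2|z_k||\zeta_k|+|\zeta_k|^2$. Also $z=\hat Ae_0+\hat{\mathsf L}(\zeta-p)$, where the matrices of the normalized rows have norm at most $CT$ by (3). Combining these,
$$\|z\|+\max_k\|e_k\|\le CT^2(\|e_0\|+\|\zeta\|). \tag{29}$$

*Contraction.* For $\zeta=0$, step $k$ is the real orthogonal projection that removes the direction $s_ka_k\in\mathcal H$. This vector equals $y_kx^*$ plus an independent standard Gaussian orthogonal to $x^*$. So it is sub-Gaussian, with second moment at least $\mathrm{Id}/2$ on $\mathcal H$.

Over $C_1N$ rows, with $C_1$ a large constant, the empirical second moment is at least $\mathrm{Id}/4$ [23]. Over these rows, $z=\hat Ae_0-\hat{\mathsf L}p$ gives
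$$\|e_0\|\le\|\operatorname{Re}(\bar s\,\hat Ae_0)\|\le C\|p\|\qquad(e_0\in\mathcal H).$$
The squared error drops by $\|p\|^2$. Hence $TN$ rows contract $\mathcal H$ by a factor $e^{-cT}$.

*Sparse inputs.* Let $\theta=T^{-9}$. We claim that for a small $\kappa=\kappa(T)>0$,
$$\|z_J\|\le\theta\|\zeta\|\quad\text{whenever }e_0=0,\ \operatorname{supp}\zeta\subset J,\ |J|\le\kappa N. \tag{30}$$
For fixed unit vectors $\zeta,\zeta'$, the sum $\operatorname{Re}\langle\zeta',z\rangle$ is a martingale with sub-Gaussian increments. Stopped when $\|e_k\|>CT^2$, it has total variance proxy $CT^4/N$. A union bound over $J$ and nets costs $\exp(C\kappa N\log(T/\kappa))$. This proves (30).

*The nonlinear run.* Let $J=\{k:|z_k|>\theta|\hat u_k|\}$, and assume for now that $|J|\le\kappa N$. Let $z^0$ be the output for the input $(e_0,0)$. Since $\|\zeta_{J^c}\|\le C\theta\|z\|$, (29) and (30) give
$$\|z\|\le CT^2(\|e_0\|+\|\zeta_J\|),\qquad\|(z-z^0)_J\|\le CT^4\theta(\|e_0\|+\|\zeta_J\|).$$
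As $\|\zeta_J\|\le C\|z_J\|$, we obtain $\|\zeta_J\|\le CT^2\|e_0\|$ and $\|z\|+\max_k\|e_k\|\le CT^4\|e_0\|$.

For some $\kappa'>0$, at most $\kappa N/2$ indices have $|\hat u_k|\le\kappa'/\sqrt N$. So the bound on $\|z\|$ in turn implies $|J|\le\kappa N$ if $r_0$ is small. Since $z_k$ depends only on the earlier inputs, induction on $k$, with later inputs set to zero, justifies our assumption.

On the second half of the window, $z^0$ has norm at most $CT^2e^{-cT}\|e_0\|$. So $\zeta$ has norm at most $CT^{-3}\|e_0\|$ there. The component of the final error in $\mathcal H$ is then at most
$$C(T^4e^{-cT}+T^{-1})\|e_0\|\le\|e_0\|/4.$$
In the complex case, the remaining component is tangent to the circle of solutions and adds only $O(T^8\|e_0\|^2)$ to the distance. Thus each window halves the distance, and iterating proves both claims. ■

### F. Proof of the ODE Limit

*Proof of Proposition 1:* If $c(0)\ne0$, apply Lemma 1 up to a large fixed time and Proposition 4 afterwards.

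Now let $c(0)=0$. Fix a large $T$, then a small $\delta$ in (13), and then a small $\delta_1$. Put
$$Y_n=e^{-\mathcal I(nh)}\hat c_n,\qquad\theta_n=e^{\mathcal I(nh)}|Y|.$$
Let $n_2$ be the first $n\ge n_1$ with $\theta_n\ge\delta_1$. We claim that, with probability tending to one,
$$|Y_n/Y-1|\le C\delta_1^2+o(1)\qquad\text{for }n_1\le n\le\min\{n_2,n_*\}. \tag{31}$$
Suppose the left side is at most $1/2$ before round $n$. Lemma 1 gives $\Gamma_s+\nu\lesssim\sqrt\ell\,\theta_s$ for $n_1\le s<n$, and Proposition 3 extends this to $s=n$. By (7) and (13),
$$|Y_{s+1}-Y_s|\lesssim h(\theta_s^2+\ell^{-3})|Y|+he^{-\mathcal I(sh)}|E_s|.$$
The first terms sum to $O(\delta_1^2+1/\ell)|Y|$. By Proposition 3, the second terms sum to $O(\ell^{-5/2})|Y|$ on each unit time interval, and there are $O(\ell^2)$ such intervals. This proves (31) by induction.

Since $Y\to0$, we have $n_2h\to\infty$ and $n_2h=\tau_N+\lambda^{-1}\log\delta_1+o(1)$. Before round $n_2$, both $\hat c_n$ and $q(nh-\tau_N)$ are $O(\delta_1)$. If $n_2\le n_*$, then $\hat b_{n_2}=1+o(1)$, and (31) gives
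$$\hat c_{n_2}=\omega\,q(n_2h-\tau_N+\iota),\qquad|\omega|=1,\qquad|\omega-\operatorname{sgn}\Theta_N|+|\iota|=O(\delta_1^2)+o(1).$$
By (16) and Gronwall's inequality, $\hat c_n$ follows this solution of (6) for any bounded further time, up to $n_*$. Hence
$$\hat c_n=\operatorname{sgn}(\Theta_N)\,q(nh-\tau_N)+O(\delta_1)+o(1)\qquad(n\le n_*,\ nh\le\tau_N+T). \tag{32}$$

None of the five conditions in (13) can fail in this range:

- The first holds because $\tau_N=O(\ell)$.
- The second and fourth follow from (31) and (32), for $\delta$ small in terms of $T$ and $b(0)$.
- The third holds because (16) gives $\hat b_n-b(nh)\prec\varepsilon$.
- For the fifth, let $s\le n-L$. If $s<n_1$, use Lemma 1. Otherwise $|\hat c_s|\lesssim\theta_s\lesssim e^{\lambda(T-M/N)}$, which is $o(\varepsilon^4)$ for $K_0$ large.

Thus $n_*h>\tau_N+T$. Within a round the iterate moves by $O(\sqrt h)$, so the estimates extend to intermediate steps.

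At time $\tau_N+T$, the squared distance is $2-2q(T)+O(\delta_1)+o(1)$. Proposition 4 then controls all later times and gives part 3. Letting $N\to\infty$, then $\delta_1\to0$, and finally $T\to\infty$ proves the uniform limits. ■

### G. Bounded Sampling Ratios

**Proposition 5:** Fix $\alpha>0$ and let $M=\lfloor\alpha N\rfloor$. Take $c_0=0$ and $b_0=b(0)\notin\{0,1\}$. Then there is a fixed $t$ at which $b^N(t)$ does not converge in probability to $b(t)$.

*Proof:* Here $h$ denotes a small constant. Let $I$ be the first $\lfloor hN\rfloor$ indices, and put $X=x_{|I|}$. During the first pass, $b^N\to b$ and $c^N\to0$.

For $|I|\le k<M$, the conditional drift of $\langle X,x_k\rangle$ is $N^{-1}[(\mu_1^2/\sqrt{b_k}-1)\langle X,x_k\rangle+o(1)]$. As in Lemma 1,
$$\langle X,x_M\rangle\to\varrho\,b(h),\qquad\varrho=\exp\int_h^\alpha\big(\mu_1^2/\sqrt{b(t)}-1\big)dt\ \ge\ e^{-\alpha}.$$
Given $A_I$, the part of $x_M$ orthogonal to $X$ and $x^*$ has a uniform direction. Its squared norm tends to $b(\alpha)-\varrho^2b(h)$. By (5), $\|A_IX\|^2/|I|=1+O(\sqrt h)$. So, with probability tending to one,
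$$\|A_Ix_M\|^2/|I|=b(\alpha)+\varrho^2(1-b(0))+O(\sqrt h).$$
Applying (5) to the second sweep through $I$ gives
$$b^N(\alpha+h)-b^N(\alpha)=h\big[1-b(\alpha)-\varrho^2(1-b(0))+O(\sqrt h)\big].$$
The ODE predicts $h[1-b(\alpha)+O(h)]$. The two differ for small $h$. ■

## IV. Conclusions

With $O(N\log\log N)$ real or complex Gaussian measurements, the single-pass ODEs describe the whole run of the cyclic projection algorithm. An uninformative start produces a random delay and a random phase, both determined by one asymptotically Gaussian variable from the first pass. The description fails when $M/N$ is fixed. We have not determined whether the factor $\log\log N$ is necessary, and we have not optimized $K_0$.

## References

[1] G. Li, Y. Gu, and Y. M. Lu, "Phase retrieval using iterative projections: Dynamics in the large systems limit," in *Proc. Allerton Conference*, 2015.

[2] J. R. Fienup, "Phase retrieval algorithms: A comparison," *Applied Optics*, vol. 21, 1982.

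[3] E. J. Candès, T. Strohmer, and V. Voroninski, "PhaseLift: Exact and stable signal recovery from magnitude measurements via convex programming," *Comm. Pure Appl. Math.*, vol. 66, 2013.

[4] E. J. Candès, X. Li, and M. Soltanolkotabi, "Phase retrieval via Wirtinger flow: Theory and algorithms," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[5] Y. Chen, Y. Chi, J. Fan, and C. Ma, "Gradient descent with random initialization: Fast global convergence for nonconvex phase retrieval," arXiv:1803.07726, 2018.

[6] Y. Chen, Y. Shen, and X. Xu, "Approximate message passing with random initialization for phase retrieval," arXiv:2608.01654, 2026.

[7] K. Wei, "Solving systems of phaseless equations via Kaczmarz methods: A proof of concept study," arXiv:1502.01822, 2015.

[8] H. Jeong and C. S. Güntürk, "Convergence of the randomized Kaczmarz method for phase retrieval," arXiv:1706.10291, 2017.

[9] Y. S. Tan and R. Vershynin, "Phase retrieval via randomized Kaczmarz: Theoretical guarantees," arXiv:1706.09993, 2017.

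[10] G. Li, Y. Jiao, and Y. Gu, "Linear convergence of an iterative phase retrieval algorithm with data reuse," arXiv:1712.01712, 2017.

[11] T. Zhang and F. Yu, "Phase retrieval of complex-valued objects via a randomized Kaczmarz method," arXiv:2005.03238, 2020.

[12] M. Huang and Y. Wang, "Linear convergence of randomized Kaczmarz method for solving complex-valued phaseless equations," arXiv:2109.11811, 2021.

[13] Y. S. Tan and R. Vershynin, "Online stochastic gradient descent with arbitrary initialization solves non-smooth, non-convex phase retrieval," *J. Mach. Learn. Res.*, vol. 24, 2023; arXiv:1910.12837.

[14] T. G. Kurtz, "Solutions of ordinary differential equations as limits of pure jump Markov processes," *J. Appl. Probab.*, vol. 7, 1970.

[15] G. Ben Arous, R. Gheissari, and A. Jagannath, "High-dimensional limit theorems for SGD: Effective dynamics and critical scaling," in *Proc. NeurIPS*, 2022.

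[16] C. Gerbelot, E. Troiani, F. Mignacco, F. Krzakala, and L. Zdeborová, "Rigorous dynamical mean field theory for stochastic gradient descent methods," arXiv:2210.06591, 2022.

[17] Z. Fan and L. Wang, "High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models," arXiv:2601.21093, 2026.

[18] Y. Bakhtin, "Decision making times in mean-field dynamic Ising model," arXiv:1005.4964, 2010.

[19] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Comm. Math. Phys.*, vol. 325, 2014.

[20] S. Rangan, P. Schniter, and A. K. Fletcher, "Vector approximate message passing," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[21] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," in *Proc. STOC*, 2018.

[22] R. Bauerschmidt and T. Bodineau, "A very simple proof of the LSI for high temperature spin systems," *J. Funct. Anal.*, vol. 276, 2019.

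[23] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing*. Cambridge University Press, 2012.

[24] P. Diaconis and D. Freedman, "A dozen de Finetti-style results in search of a theory," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 23, 1987.

[25] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, 1976.
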